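# Tracing Coalitions When Fingerprints Are Inherited: Tight Bounds for Every Version Graph at Polynomially Small Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Open, Monetizable, and Loyal (OML) framework, a derived model should keep every fingerprint of its ancestors, and fingerprints should expose hosts who collude. We study the cost of having both properties. Consider $N\ge3$ models in a known version graph whose longest lineage has $h$ members. A coalition holds at most $K$ models, where $2\le K\le N$. It learns of a fingerprint only when that fingerprint is queried, and may answer arbitrarily when its models disagree. For error $\delta\le\min\{1/N,K^{-30}\}$, naming one member takes $\Theta(\Lambda\log(1/\delta))$ adaptive queries and $\Theta(\Lambda\max\{1,h/K\}\log(1/\delta))$ embedded fingerprints. Here $\Lambda\in[K^2,K^3]$ is an explicit parameter of the graph, and one scheme attains both bounds. In particular, inheritance can raise the classical quadratic query cost to a cubic one. For a single lineage with $N\ge K^{32}$, the query cost is $\Theta(K^3\log(N/\delta))$ for every $\delta\le1/2$.

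## 1. Introduction and Motivation - Why Inheritance?

### 1.1. Models with Ancestors

Openly distributed models are fine-tuned, merged and released again. The OML position paper (cited below as OML) records this history in a versioning tree. Its multi-stage criterion asks that a model retain the fingerprints of its ancestors (OML, Appendices A.2 and C.2).

The same paper studies hosts who pool their models to escape detection. Its Proposition B.2 identifies one of $K\le\sqrt{N/2}$ colluders with $O(\binom NK K\log(N/\delta))$ fingerprints, and its authors suggest that adaptive queries could improve this. That scheme places fingerprints in arbitrary sets of models. Inheritance forbids this, since a fingerprint placed in one model also reaches all its descendants. We ask how far the bound can be improved when both requirements hold.

### 1.2. Coalition Tracing Landscape

- **Unrestricted assignments.** Without inheritance, this is the fingerprinting problem of Boneh & Shaw (1998). Tardos (2008) achieves $O(K^2\log(N/\delta))$ and proves a matching lower bound for small error. Interactive versions have the same order of length (Laarhoven et al., 2013; Steinke & Ullman, 2015). For language models, Nasery et al. (2025) analyze a scheme with $O(2^KK^{K+1}\log(N/\delta))$ fingerprints. These schemes all draw users' bits independently given a bias, so they violate inheritance.

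- **Nested sets and adaptive search.** The basic Boneh–Shaw code uses nested sets, so it respects a single lineage. Its length is $O(N^3\log(N/\delta))$. Peikert et al. (2003) give non-adaptive lower bounds for a class containing this code. Fiat & Tassa (2001) trace by repeatedly halving suspect sets, and the binary version of Tassa (2005) takes $O(K^4\log N\log(K/\delta))$ rounds. Nishimaki et al. (2016) search nested sets against a decoder without memory.

- **Hierarchies.** Anthapadmanabhan & Barg (2009) arrange users in groups but impose no containment between their fingerprints. Zhang et al. (2026) design watermarks that remain verifiable along a derivation chain.

We know of no earlier tight bounds for general version graphs, and no earlier cubic lower bound for adaptive queries to nested sets.

## 2. Introducing the Problem - Tracing in a Version Graph

### 2.1. Fingerprints and Coalitions

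A *version graph* is a partially ordered set $P$ of $N\ge3$ models, where $u\prec v$ means that $v$ descends from $u$. This covers both trees and merges. A *lineage* is a set of pairwise comparable models, and $h$ is the largest size of a lineage.

We identify a fingerprint with the indicator $x\in\{0,1\}^P$ of the models carrying it. Inheritance requires
$$u\prec v\ \Longrightarrow\ x_u\le x_v .$$
A fingerprint *splits* a set $C$ if its restriction $x_C$ is not constant.

**Schemes.** The platform knows $P$ and secretly draws a library of $L$ fingerprints before deployment. It then queries at most $Q$ of them, adaptively and each at most once. Finally it names a model or gives up.

**Threat model.** Fix $2\le K\le N$. A coalition is a nonempty set $C$ of at most $K$ models, chosen independently of the platform's coins. At each query it sees $x_C$ and returns a bit $y$, where $1$ stands for the fingerprint response. If $x_C$ is constant, $y$ must equal that constant. Otherwise $y$ may depend arbitrarily on the coalition's observations and coins. The coalition has no other access to the library.

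A scheme has *error at most $\delta$* if, for every coalition and strategy, it names a member with probability at least $1-\delta$.

### 2.2. The Lineage Index

Define
$$\Lambda=\max_{C,\Gamma}\Big(\sum_{u\in C}\Pr(u\in\Gamma)^{1/3}\Big)^3,$$
where $C$ ranges over sets of at most $K$ models and $\Gamma$ over random lineages. Then
$$K^2\le\Lambda\le K^2\min\{h,K\}.\tag{1}$$
For the left inequality, let $\Gamma$ be a uniform singleton in a $K$-set. The right one follows from Hölder's inequality and $|\Gamma\cap C|\le\min\{h,K\}$. If $h\ge K$, a fixed lineage of $K$ models gives $\Lambda=K^3$.

## 3. The Cost of Inheritance - Matching Bounds

### 3.1. Every Version Graph

All implied constants in this paper are absolute.

**Proposition 3.1.** *In the setting of Section 2, the following hold for every version graph.*

*(a) For every $0<\delta\le1/2$, there is a scheme with error at most $\delta$ and*
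$$Q=O\big(\Lambda\log(N/\delta)\big),\qquad L=O\big(\Lambda\max\{1,h/K\}\log(N/\delta)\big).$$

*(b) If $0<\delta\le K^{-30}$, every scheme with error at most $\delta$ has*
$$Q=\Omega\big(\Lambda\log(1/\delta)\big),\qquad L=\Omega\big(\Lambda\max\{1,h/K\}\log(1/\delta)\big).$$
*If also $h>K$, the last model of a longest lineage carries $\Omega(K^2h\log(1/\delta))$ fingerprints in expectation.*

The bounds match when $\delta\le\min\{1/N,K^{-30}\}$. The table gives their orders in this range, omitting the factor $\log(1/\delta)$.

| Version graph | Queries | Fingerprints |
|---|---|---|
| No derivations (the classical case) | $K^2$ | $K^2$ |
| One lineage | $K^3$ | $K^2N$ |
| Disjoint lineages of length $h$ | $K^2\min\{h,K\}$ | $K^2h$ |
| Complete binary tree, $K\le\sqrt N$ | $K^2\min\{\log N,K\}$ | $K^2\log N$ |
| One lineage with leaves attached, $h\le K$ | $K^2+h^3$ | $K^2+h^3$ |

For the third row with $h<K$, choose $\Gamma$ uniformly among $\lfloor K/h\rfloor$ lineages. The binary tree contains $K$ disjoint lineages of length $\lfloor h/2\rfloor$. In both cases (1) gives the upper bound. In the last row, the main lineage contributes at most $h$ to $\Lambda^{1/3}$ and the leaves at most $K^{2/3}$, while $\Lambda\ge\max\{K^2,h^3\}$.

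**When adaptivity helps.** A non-adaptive scheme can discard its unqueried fingerprints, so the lower bound on $L$ applies to its number of queries. Appendix A.2 matches that bound non-adaptively. In the range above, adaptivity therefore saves a factor of exactly $\Theta(\max\{1,h/K\})$ in queries.

### 3.2. One Lineage at Any Error

**Proposition 3.2.** *If $P$ is a single lineage, $N\ge K^{32}$ and $0<\delta\le1/2$, the least possible number of queries is $\Theta(K^3\log(N/\delta))$.*

The cubic cost thus persists at constant error, however large the library is.

### 3.3. Ideas and Their Sources

**Tracing (Appendix A).** When $h<K$, we give each model a time interval, with disjoint intervals along lineages, and run the scores of Tardos (2008) inside these intervals. The placement is the transfer map of Stanley (1986), and a concave program chooses the lengths.

When $h\ge K$, we search the levels of $P$ while keeping $O(K)$ cells. This combines the halving of Fiat & Tassa (2001) with reweighting as in noisy binary search (Burnashev & Zigangirov, 1974). False splits are allowed and bounded in aggregate, which avoids a second logarithm.

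**Attacking (Appendix B).** The coalition answers by a smoothed weighted vote. Each voter is compared with a partner and retires after too many disagreements with it. Until then, the partner can stand in for the voter at little statistical cost. A fingerprint changes value at most once along a lineage, so the platform cannot exhaust many voters at once.

The smoothed vote and change of measure follow the lower bound of Tardos (2008). Retirement resembles the individual privacy filters of Feldman & Zrnic (2021). The choice of partners uses a shifting argument from Shmoys & Tardos (1993).

## 4. Alternative Views

**The graph may not be known in advance.** Our schemes need it before deployment. The lower bounds also apply when it is revealed gradually, but we do not prove matching schemes for that case.

**The coalition may not recognize the fingerprint response.** Our attacks are symmetric in the two answers. They only need to see which members agree. Our schemes do require that unqueried keys stay hidden and that inherited fingerprints are not lost.

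**The constants may be too large.** We have not optimized them, nor the exponents 30 and 32, and we make no claim of practical efficiency. We also do not determine the optimum for general graphs when $\delta>\min\{1/N,K^{-30}\}$.

## 5. Conclusion

At polynomially small error, the lineage index and the height determine both costs of tracing up to constant factors. Once a lineage reaches length $K$, the query cost saturates at order $K^3\log(1/\delta)$, while the number of fingerprints keeps growing with $h$. A finite fingerprint capacity therefore limits the depth of any versioning tree in which coalitions can be traced.

## A. Tracing Schemes

### A.1. Two Standard Tools

**Scores.** Condition on the past, including the coalition's state. Let $g(x)$ be the probability that it answers $1$ to a query $x$, and extend $g$ multilinearly to $[0,1]^P$. Then $g(\mathbf 0)=0$, $g(\mathbf 1)=1$ and $|\partial_ug|\le1$. Also $\partial_ug=0$ for $u\notin C$.

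Suppose the bits $x_u$ are independent with means $p_u$. For $0<p_u<1$, put $\phi_u=(x_u-p_u)/\sqrt{p_u(1-p_u)}$. Conditioning on $x_u$, and using that the $\phi_u$ are orthonormal, gives
$$\mathbb E[y\phi_u]=\sqrt{p_u(1-p_u)}\,\partial_ug(p),\qquad \mathbb E\Big(y\sum_u c_u\phi_u\Big)^2\le\sum_uc_u^2\tag{2}$$
for any real $c_u$. If $p_u\in[\varepsilon,1-\varepsilon]$, then $|\phi_u|\le\varepsilon^{-1/2}$.

**Tails.** Let $a>0$. Suppose an adapted sequence $X_t$ has conditional means at most $m$, conditional second moments at most $\sigma^2$, and $|X_t|\le2\sigma^2/a$. Then
$$\Pr\Big(\sum_{t\le n}X_t\ge n(m+a)\Big)\le e^{-na^2/(4\sigma^2)}.\tag{3}$$
To see this, apply $e^z\le1+z+z^2$, valid for $|z|\le1$, with $z=aX_t/(2\sigma^2)$, and use Markov's inequality.

### A.2. A Non-adaptive Scheme

An *allocation of cost $R$* is a function $\rho:P\to(0,1]$ whose sum over every lineage is at most $1$, and which satisfies $\sum_{u\in C}\rho_u^{-1/2}\le\sqrt R$ whenever $|C|\le K$.

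**Lemma A.1.** *An allocation of cost $R$ gives a non-adaptive scheme with error at most $\delta$ and $L=\lceil640R\ln(N/\delta)\rceil$.*

*Proof of Lemma A.1.* Let $a_u$ be the largest $\rho$-sum of a lineage of strict descendants of $u$, with $a_u=0$ if there are none. Then $I_u=[a_u,a_u+\rho_u]\subseteq[0,1]$, and $u\prec v$ implies $a_u\ge a_v+\rho_v$.

Let $p_u(s)$ equal $0$ before $I_u$, equal $1$ after it, and equal $\sin^2(\pi(s-a_u)/(2\rho_u))$ on it. Thus
$$p_u'=(\pi/\rho_u)\sqrt{p_u(1-p_u)}.$$
To draw each fingerprint, take a fresh uniform $s\in[0,1]$ and independent bits with means $p_u(s)$. Inheritance holds because $p_u(s)>0$ forces $p_v(s)=1$ for all $v\succ u$.

Put $w_u=(R\rho_u)^{-1/2}$, so that $w_u\le1$ and $\sum_{u\in C}w_u\le1$. At each query, give $u$ the score
$$\xi_u=(\pi/\rho_u)\,y\phi_u$$
if $p_u(s)\in[w_u/8,1-w_u/8]$, and zero otherwise. Name a model maximizing its total score divided by $w_u$.

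By (2), $\mathbb E\xi_u$ is the integral of $p_u'(s)\,\partial_ug(p(s))$ over the permitted values of $s$. It vanishes for $u\notin C$. For $u\in C$, extending the integral to $[0,1]$ changes it by at most $w_u/4$. The extended integrals sum to $g(\mathbf 1)-g(\mathbf 0)=1$. Hence $X=\sum_{u\in C}\xi_u$ has conditional mean at least $3/4$.

Since $\xi_u$ vanishes unless $s\in I_u$, (2) also gives
$$\mathbb E\xi_u^2\le10Rw_u^2,\qquad \mathbb EX^2\le10R.$$
Moreover $|\xi_u|\le\pi\sqrt8\,Rw_u^{3/2}\le9Rw_u$, so $|X|\le9R$.

Apply (3) to $\xi_u/w_u$ with $a=1/2$ for each $u\notin C$, and to $-X$ with $a=1/4$. Except with probability $Ne^{-L/(640R)}\le\delta$, every innocent total is below $w_uL/2$ and the coalition's total exceeds $L/2$. Some member's total then exceeds $w_uL/2$, so the named model belongs to $C$. ∎

The constant function $\rho=1/h$ has cost $K^2h$, which equals $\Lambda h/K$ when $h\ge K$. The next lemma handles the other case.

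**Lemma A.2.** *If $h<K$, there is an allocation of cost $16\Lambda$.*

*Proof of Lemma A.2.* Put $T=\Lambda^{1/3}$. By (1), $T<K$. Let $\theta\ge1$ be the largest integer strictly below $(K/T)^3$. Then
$$T<K\theta^{-1/3}\le2^{1/3}T.$$
For any random lineage with marginals $\nu$, fewer than $K$ models have $\nu_u\ge1/\theta$, since $K$ of them would contradict the definition of $T$. Consequently,
$$\sum_{u:\,\nu_u\ge1/\theta}\nu_u^{1/3}\le T.\tag{4}$$

Choose a random lineage whose marginals $\mu$ maximize $\sum_{u\in P}(\mu_u+1/\theta)^{1/3}$. Put
$$d_u=(\mu_u+1/\theta)^{-2/3},\qquad V=\sum_u\mu_ud_u.$$
Moving $\mu$ toward the indicator of a lineage $\Gamma$ cannot increase the objective, so $\sum_{u\in\Gamma}d_u\le V$. Thus $\rho=d/V$ satisfies the lineage constraints.

We claim that $V\le3T$. By (4), the models with $\mu_u\ge1/\theta$ contribute at most $T$. For the others, draw $\theta$ independent copies of the optimal lineage and let $U$ be their union. Applying (4) to a uniform choice among these copies gives $|U|\le T\theta^{1/3}$. A model with $\mu_u<1/\theta$ lies in $U$ with probability at least $1-e^{-\theta\mu_u}\ge\theta\mu_u/2$. Such models therefore contribute at most
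$$\theta^{2/3}\sum_{u:\,\mu_u<1/\theta}\mu_u\le2\theta^{-1/3}\,\mathbb E|U|\le2T.$$

Finally, for $|C|\le K$,
$$\sum_{u\in C}\rho_u^{-1/2}=\sqrt V\sum_{u\in C}(\mu_u+1/\theta)^{1/3}\le\sqrt{3T}\,(T+K\theta^{-1/3})\le4T^{3/2}.\qquad∎$$

### A.3. An Adaptive Scheme

**Lemma A.3.** *For every version graph and $0<\delta\le1/2$, there is a scheme with error at most $\delta$, $Q=O(K^3\log(N/\delta))$ and $L=O(K^2h\log(N/\delta))$.*

*Proof of Lemma A.3.* Set
$$r=\lceil\log_2(4N/\delta)\rceil,\quad \lambda=\frac1{4K},\quad\varepsilon=\frac1{8K},\quad\gamma=\frac1{40K},\quad Q=2^{18}K^3r.$$

**Library.** The *level* of $u$ is the size of a longest lineage starting at $u$. Strict descendants have smaller levels. Let $c^j$ be the indicator of levels $1,\dots,j$, for $0\le j\le h$.

A *level-$j$ fingerprint* agrees with $c^{j-1}$ outside level $j$. On level $j$, its bits are independent with mean $p=\sin^2(\pi s/2)$, for a fresh uniform $s\in[0,1]$. All these fingerprints respect inheritance.

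The library has $2h+1$ pools, each of size $n=2^{15}K^2r$. There is a pool of copies of each $c^j$, and a pool of independent level-$j$ fingerprints for each $j\ge1$.

**Cells and epochs.** Every level has a mass, initially $1$. Some levels are *pivots*, and the maximal intervals of other levels are *blocks*. Pivots and blocks are together called *cells*. Each model has a permanent account, and each block has an account opened when the block is created. Accounts start at zero, and closed accounts keep their final balance.

At the start of an epoch, let $W$ be the total mass. Lay the levels out in order on $(0,W]$ as half-open intervals with lengths equal to their masses. Choose as pivots the levels containing the points $iW/(4K)$, for $1\le i\le4K$. This gives at most $4K$ pivots and $4K$ blocks, and each block has mass at most $W/(4K)$.

When a block's balance reaches $320K$, *divide* it: close its account, double the masses of its levels, and make a weighted median level a pivot. This creates at most two blocks, each of mass at most $W/(4K)$. After $4K$ divisions, close all block accounts and start a new epoch.

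During an epoch, the total mass at most doubles and at most $12K$ block accounts are opened. There are never more than $16K$ cells.

**Rounds.** In each of $Q$ rounds, select at most one cell, each with probability $1/(16K)$. If none is selected, do nothing.

- For a block $\{i+1,\dots,j\}$, draw a uniform sign $\zeta$. Query a fresh copy of $c^j$ if $\zeta=1$, and of $c^i$ otherwise. Add $2\zeta y-\lambda$ to the block's account.
- For a pivot $j$, query a fresh level-$j$ fingerprint. Add $\pi y\phi_u\mathbf 1\{\varepsilon\le p\le1-\varepsilon\}-\lambda$ to the account of each model $u$ on that level.

Name the first model whose balance reaches $40Kr$. Give up if none does or if a pool runs out. For the analysis, run all $Q$ rounds with unlimited pools. Call an account *guilty* if its model is in $C$ or its block contains a level meeting $C$, and *innocent* otherwise.

**Innocent models.** Given the past and the selected cell, an update to an innocent account has the form $\xi-\lambda$, where $\mathbb E\xi=0$, $\mathbb E\xi^2\le10$ and $|\gamma\xi|\le1$. Hence
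$$\mathbb Ee^{\gamma(\xi-\lambda)}\le(1+10\gamma^2)e^{-\gamma\lambda}\le1.\tag{5}$$
By the maximal inequality for nonnegative supermartingales, the probability that any innocent model reaches $40Kr$ is at most $Ne^{-r}$.

**Number of epochs.** Consider the moment when $r$ epochs have been completed, if it occurs. Each guilty division at least doubles the product of the masses of the levels meeting $C$. That product is now at most $(h2^r)^K$, so at most $2Kr$ of the $4Kr$ divisions were guilty. Thus at least $2Kr$ of the first $12Kr$ block accounts are innocent and have closed with balance at least $320K$.

Fix $2Kr$ of these account indices. Let $Y_t$ be the total balance at time $t$ of those among them that have been opened and are innocent. Innocence is determined at opening, and a round updates at most one block. By (5), $e^{\gamma Y_t}$ is therefore a supermartingale. The maximal inequality and a union bound show that $r$ epochs are completed with probability at most
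$$2^{12Kr}e^{-\gamma\cdot320K\cdot2Kr}=2^{12Kr}e^{-16Kr}\le e^{-r}.$$

**Guilty accounts.** Let $X$ be their total increment in one round, and condition on the past. Consider a cell $\{i+1,\dots,j\}$ whose levels hold $k$ members of $C$. Given that it is selected,
$$\mathbb EX\ge g(c^j)-g(c^i)-(2\varepsilon+\lambda)k,\qquad \mathbb EX^2\le21k.$$
For $k=0$, we have $X=0$ and $g(c^j)=g(c^i)$. For a guilty block, both bounds follow directly from the update. For a pivot, they follow from (2), integrating over $s$ as in Lemma A.1.

The differences of $g$ telescope over the cells. Averaging gives
$$\mathbb EX\ge\frac1{32K},\qquad\mathbb EX^2\le\frac{21}{16}\le K.$$
Also $|X|\le10K^{3/2}$. Apply (3) to $-X$ with $a=1/(64K)$ and $\sigma^2=K$. Except with probability $e^{-16r}$, the final guilty balance exceeds $Q/(64K)=4096K^2r$.

If fewer than $r$ epochs were completed, the guilty blocks hold at most $12Kr(320K+2)\le3852K^2r$. Some member of $C$ must then have balance above $40Kr$.

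**Pools.** Each round uses a given pool with conditional probability at most $1/(16K)$, and $n=2Q/(16K)$. By the Chernoff bound, some pool runs out with probability at most $(2h+1)e^{-n/6}\le3Ne^{-3r}$.

Since $e^{-r}\le\delta/(4N)$, the four failure probabilities sum to at most $\delta$. ∎

*Proof of Proposition 3.1(a).* If $h<K$, use Lemmas A.1 and A.2. If $h\ge K$, then $\Lambda=K^3$, and Lemma A.3 applies. ∎

## B. Coalition Attack with Retiring Voters

### B.1. The Attack

Let
$$G(z)=\frac{z^3}{z^3+(1-z)^3}.$$
For $0<\omega\le1/8$, let $G_\omega(z)$ equal $0$ for $z\le2\omega$, equal $1$ for $z\ge1-2\omega$, and equal $G(z)$ otherwise. Put $A=10^4$.

**Lemma B.1.** *Let $z,z'\in[0,1]$ satisfy $|z-z'|\le\omega$, and put $p=G_\omega(z)$ and $q=G(z')$. Then, with $0/0=0$,*
$$\chi^2(p\|q):=\frac{(p-q)^2}{q(1-q)}\le A\big((z-z')^2+\omega^3\big).$$

*Proof of Lemma B.1.* If $z\le2\omega$, then $p=0$ and $z'\le3\omega\le3/8$. Hence $\chi^2=(z'/(1-z'))^3\le125\omega^3$. The case $z\ge1-2\omega$ is symmetric.

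Otherwise $z'\in(\omega,1-\omega)$. Put $\beta=z'(1-z')$. Every $t$ between $z$ and $z'$ satisfies $t(1-t)\le2\beta$. The denominator of $G$ lies in $[1/4,1]$, so
$$G'(t)\le48t^2(1-t)^2\le192\beta^2,\qquad q(1-q)\ge\beta^3.$$
Thus $\chi^2\le192^2\beta(z-z')^2\le9216(z-z')^2$. ∎

**Plans.** Fix $b>0$ and a coalition $C$ with $|C|\ge2$. A *plan* designates some members as voters. Each voter $u$ has a weight $w_u\in(0,\omega]$, a budget $B_u=b/w_u^2$ and a partner $\tau(u)\in C\setminus\{u\}$. Distinct voters have distinct partners.

A voter counts the queries on which it disagrees with its partner, including the current one. It is *active* while this count is at most $B_u$, and is *retired* afterwards.

If the active weight is at least $1$, the coalition computes the weighted average $z$ of the active voters' bits and answers $1$ with probability $G_\omega(z)$. Otherwise the attack has *collapsed*, and it copies a fixed member. Both rules respect unanimity.

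Put $S=b/\omega^3$. Call a run *short* if the attack never collapses and at most $S$ queries split $C$.

**Lemma B.2.** *For every plan and $v\in C$, the coalition $C\setminus\{v\}$ has a strategy, not depending on the position of $v$ in $P$, such that for every scheme*
$$\Pr(\text{the run is short and names }v)\le(S+1)^2e^{Ab}\sqrt{\Pr\nolimits_v(\text{the scheme names }v)}.$$
*Here $\Pr$ refers to the attack and $\Pr_v$ to that strategy.*

Distinct partners matter here. They ensure that the smaller coalition has only two retirement times to guess.

*Proof of Lemma B.2.* Only the counts of $v$ and $\tau^{-1}(v)$ can involve $x_v$. Call a query *visible* if it splits $C\setminus\{v\}$. The smaller coalition guesses, for each of these two voters, the number of visible queries at which it will be active. The guess $\iota$ is uniform in $\{0,\dots,\lfloor S\rfloor\}^2$. For a voter that does not exist, regard $0$ as the correct guess. All other counts can be computed exactly.

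At a visible query, the smaller coalition forms the active set according to $\iota$. If its weight is below $1$, it copies a member. Otherwise it computes the weighted average $z'$, substituting $x_{\tau(v)}$ for $x_v$ if $v$ votes, and answers $1$ with probability $G(z')$. At any other query it returns its common bit.

Fix the platform's coins, so that runs are the leaves of a finite binary tree of answers. Let $E_\iota$ be the set of short runs that have positive probability under the attack, name $v$, and have correct guess $\iota$. Write $\Pr_\iota$ for the law of the smaller coalition's run with this guess.

Along a run in $E_\iota$, the two strategies answer $1$ with probabilities $p=G_\omega(z)$ and $q=G(z')$, where both averages use the true active set. This also holds at invisible queries, because $z'$ is then the common bit of $C\setminus\{v\}$.

If $v$ is not a voter, then $z=z'$ throughout. Otherwise $|z-z'|\le w_v$, and $z\ne z'$ at no more than $B_v$ queries. At queries that do not split $C$, we have $p=q$. By Lemma B.1, the values $\chi^2(p\|q)$ along the run sum to at most $A(b+S\omega^3)=2Ab$.

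At each node on such a run, the numbers $p^2/q$ and $(1-p)^2/(1-q)$ sum to $1+\chi^2(p\|q)$. Dividing by this sum gives transition probabilities that depend only on the node. Their products over the leaves in $E_\iota$ sum to at most $1$. Therefore
$$\sum_{e\in E_\iota}\frac{\Pr(e)^2}{\Pr_\iota(e)}\le e^{2Ab}.$$
Cauchy–Schwarz gives $\Pr(E_\iota)\le e^{Ab}\sqrt{\Pr_\iota(E_\iota)}$. Sum over the at most $(S+1)^2$ guesses, average over the platform's coins, and use concavity of the square root. ∎

From now on let $K_0=2^{14}$. We will use Lemma B.2 with $K\ge K_0$, $\omega\ge1/K$ and $b=\ell/(10A)$, where $\ell\ge30\ln K$. Then $S+1\le\ell K^3$, and so
$$K(S+1)^2e^{Ab}e^{-\ell/2}\le\ell^2e^{(7/30+1/10-1/2)\ell}=\ell^2e^{-\ell/6}<\frac1{80}.\tag{6}$$

### B.2. Choosing Partners

A natural partner is a model's predecessor in a random lineage. Many models may share that predecessor, so we first spread out the demand.

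**Lemma B.3.** *Let $\Gamma\subseteq C$ be a random lineage with marginals $\mu_u>0$ for all $u\in C$. There is a nonnegative matrix $(\eta_{uv})_{u,v\in C}$ with zero diagonal such that:*

1. *its row sums $s_u$ satisfy $s_u\le1$ and $\sum_u(1-s_u)\le1$;*
2. *its column sums are at most $2$;*
3. *$\sum_{u,v}\mu_u\eta_{uv}|x_u-x_v|\le2$ for every fingerprint $x$.*

*Proof of Lemma B.3.* Prepend to $\Gamma$ a symbol $\bot$ with $x_\bot=0$. Let $f_{ua}$ be the probability that $a$ immediately precedes $u$ in this sequence, given $u\in\Gamma$. Then $\sum_af_{ua}=1$. A fingerprint changes value at most once along the sequence, so
$$\sum_{u,a}\mu_uf_{ua}|x_u-x_a|\le1.\tag{7}$$

For each $a$, place left-closed, right-open intervals $J_{ua}$ of lengths $f_{ua}$ consecutively from $0$, in order of nonincreasing $\mu_u$. Send a point $t\in J_{ua}$ to $a$ if $t<1$. Otherwise send it to the model $v$ with $t-1\in J_{va}$. Let $\eta_{uv}$ be the total length, over all $a$, of the points of $u$'s intervals sent to $v$.

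The diagonal vanishes because $f_{uu}=0$ and every interval has length at most $1$. Total length at most $1$ is sent to $\bot$, which proves item 1. A model $v$ receives at most $1$ in the role of $a$, and at most $\sum_af_{va}=1$ through shifts. This proves item 2.

A point of $J_{ua}$ shifted to $v$ has $\mu_u\le\mu_v$, and hence
$$\mu_u|x_u-x_v|\le\mu_u|x_u-x_a|+\mu_v|x_v-x_a|.$$
The shift is injective and preserves length. Integrating over all points bounds the sum in item 3 by twice the left side of (7). ∎

**Lemma B.4.** *Let $K\ge K_0$ and $\delta\le K^{-30}$, and fix a scheme with error at most $\delta$. Suppose that $|C|\le K$ and that a random lineage has marginals with $T:=\sum_{u\in C}\mu_u^{1/3}\ge K^{2/3}$. Then $C$ has a strategy under which, with probability at least $1/40$, $\Omega(T^3\log(1/\delta))$ queries split $C$.*

*Proof of Lemma B.4.* Intersect the lineage with $C$, discard the members with $\mu_u=0$, and take $\eta$ from Lemma B.3. Set
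$$\ell=\ln(1/\delta),\qquad b=\frac{\ell}{10A},\qquad\omega=\frac{64}T,\qquad w_u=\omega\mu_u^{1/3}.$$
Then $1/K\le\omega\le1/8$ and $\sum_uw_u=64$. Also $S=\Theta(T^3\ell)$ and $\mu_uB_u=Sw_u$.

Independently, each member $u$ proposes $v$ with probability $\eta_{uv}/4$, and proposes nobody with the remaining probability. It becomes a voter with partner $v$ if nobody else proposes $v$. By item 2, $u$ becomes a voter with probability at least $s_u/8$.

Let $D_{uv}(t)$ count the queries among the first $t$ with $x_u\ne x_v$, and put $\bar D_u(t)=\sum_v\eta_{uv}D_{uv}(t)$. Call a voter *unlucky* if it retires at a time $t$ with $\bar D_u(t)\le B_u/8$.

We claim that $u$ is an unlucky voter with probability at most $1/32$. Condition on the platform's coins, the uniform random numbers used to draw answers, and the other members' proposals. Consider the auxiliary run in which those proposals alone determine the other voters, while $u$ votes and never retires. This run does not depend on $u$'s proposal.

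If $u$ really is a voter, its proposal is unshared and leaves the other voters unchanged. The real and auxiliary runs then have the same queries up to and including the one at which $u$ retires. Let $t^*$ be the last time in the auxiliary run with $\bar D_u(t^*)\le B_u/8$. If $u$ is unlucky with partner $v$, the auxiliary run has $D_{uv}(t^*)>B_u$. The probability of proposing such a $v$ is at most
$$\sum_v\frac{\eta_{uv}}4\cdot\frac{D_{uv}(t^*)}{B_u}\le\frac1{32},$$
which proves the claim.

Let $Y\le64$ be the total weight of the voters that are not unlucky. By item 1,
$$\mathbb EY\ge\frac{64-\omega}8-2>5.9.$$
It follows that $\Pr(Y\ge2)\ge3.9/64>1/20$.

Suppose that $Y\ge2$ and that at most $S/16$ queries split $C$. By item 3, $\sum_u\mu_u\bar D_u\le S/8$ at the end of the run. A voter that retires without being unlucky contributes more than $\mu_uB_u/8=Sw_u/8$ to this sum. Such voters have total weight at most $1$. The active weight therefore stays at least $1$, and the run is short.

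Now condition on the plan. The scheme fails to name a member of $C$ with probability at most $\delta$. Against $C\setminus\{v\}$, it names $v$ with probability at most $\delta$. Lemma B.2 and (6) show that a run is short with probability at most $\delta+1/80\le1/40$. Hence, with probability at least $1/20-1/40$, more than $S/16$ queries split $C$. ∎

### B.3. Completing the Lower Bounds

For bounded $K$, we use a quantitative form of the three-user argument of Boneh & Shaw (1998).

**Lemma B.5.** *Fix a scheme with error at most $\delta\le1/36$ and three distinct models. Answer each query by the majority of their bits. With probability at least $1/2$, more than $s=\log_2(1/(6\delta))$ queries split the triple.*

*Proof of Lemma B.5.* Let each pair in the triple use the strategy of flipping a fair coin when its members disagree. Fix the platform's coins. If the majority run has at most $s$ splitting queries, each pair reproduces it with probability at least $2^{-s}$. Its outcome is an error for at least one of the three pairs. Such coins therefore have probability at most $3\delta\,2^s=1/2$. ∎

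*Proof of Proposition 3.1(b).* First let $K\ge K_0$. Apply Lemma B.4 to a pair $(C,\Gamma)$ attaining $\Lambda$, which is permitted by (1). Since no fingerprint is queried twice, both $Q$ and $L$ are $\Omega(\Lambda\log(1/\delta))$.

If $h\ge K$, take $\lfloor h/K\rfloor$ disjoint segments of $K$ consecutive members of a longest lineage. Apply Lemma B.4 to each segment, with $T=K$. The library's distribution does not depend on the coalition, so each segment is split by $\Omega(K^3\log(1/\delta))$ library fingerprints in expectation.

A fingerprint splits at most one segment, and if it does, the last model of the lineage carries it. That model therefore carries $\Omega(K^2h\log(1/\delta))$ fingerprints in expectation. This also gives the bound on $L$.

If $K<K_0$, then $\Lambda=\Theta(1)$. Lemma B.5 gives $Q,L=\Omega(\log(1/\delta))$. When $h\ge3$, the preceding argument with segments of three models gives the additional factor $\Omega(h)$. ∎

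*Proof of Proposition 3.2.* The upper bound is Lemma A.3. If $\delta\le1/N$, the lower bound follows from Proposition 3.1(b). Otherwise it suffices to prove $Q=\Omega(K^3\log N)$.

If $K<K_0$, use a uniformly random singleton coalition. For fixed coins the platform has at most $2^Q$ outputs, so $2^Q/N\ge1/2$, which is enough.

If $K\ge K_0$, take $K$ consecutive segments of $n=\lfloor N/K\rfloor\ge K^{30}$ models. Choose $v_j$ independently and uniformly from segment $j$. Let $v_2,\dots,v_K$ be voters, with $\tau(v_j)=v_{j-1}$ and common weight $\omega=2/(K-1)$. Put $\ell=\ln n$ and $b=\ell/(10A)$, so that $S=\Theta(K^3\log N)$.

Suppose that $Q\le S$. Each query increases at most one voter's count, so at most $S/(b/\omega^2)=1/\omega$ voters retire. Their weight is at most $1$ out of a total of $2$. Every run is therefore short.

The strategy of Lemma B.2 that omits $v_j$ produces a run independent of $v_j$. Averaged over the coalition, that run names $v_j$ with probability at most $1/n=e^{-\ell}$. By Lemma B.2, concavity and (6), the scheme names a member with average probability below $1/80$. This contradicts $\delta\le1/2$, so $Q>S$. ∎
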